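# SlabMark: What a Secret Projection Is Worth in Radioactive Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

RaMark hides a watermark in a secret two-dimensional projection of a tabular distribution, so that the mark survives the retraining of a generative model. We ask what the secrecy of the projection buys, and what is lost by reading only a projection. For random $s$-smooth densities on $d$ columns, we determine the least Wasserstein distortion $\zeta^{t+o(1)}$ at which a watermark read through a $k$-dimensional projection survives every keyless attack of Wasserstein size $\zeta$. We find $t$ for all $d\ge2$, $k\le d$ and $s>0$, for both secret and public projections. It always exceeds 1, so removal can be polynomially more expensive than embedding. Every proper projection loses a polynomial factor against an unrestricted detector. When $3k+2\le d+2s$, secrecy improves the exponent exactly if $2s<d-k$. A new watermark, **SlabMark**, attains the exponents, and a matching retraining attack defeats every embedder and detector beyond them.

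## 1 Introduction

A buyer of synthetic tabular data can train a new generator on it and resell the output. A watermark that remains detectable after this **retraining attack** is called **radioactive** [1, 2]. RaMark, proposed by Che et al. [1], obtains radioactivity by marking the distribution itself. Its key contains two orthonormal vectors, and its detector looks for a sinusoid after projecting every row onto them.

The threat model of [1] hides the projection from the adversary, but its robustness theorems do not use this. They compare two arbitrary nearby distributions under a fixed key. Such an argument has a built-in limit. If embedding moves the distribution by $\varepsilon$, no fixed-key guarantee can cover all attacks of size $\zeta\ge\varepsilon$, since one of them restores the unmarked distribution.

We therefore ask: *how far below $\zeta$ can a secret projection push $\varepsilon$, and would a public projection do as well?* Our answer has three parts.

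First, we construct SlabMark, which writes key values into a few thin slabs of the density. It survives all keyless attacks of size $\zeta$ at a distortion polynomially smaller than $\zeta$.

Second, we construct an attack that removes every watermark with a better exponent. It needs no knowledge of the embedder, the detector, or the way the secret projection is chosen.

Last, we compare the resulting exponents. Put $\gamma=s+(d+k)/2$. When $3k+2\le d+2s$, the optimal distortion is $\zeta^{t+o(1)}$ with the following $t$.

| Public projection | Secret projection | Unrestricted detector |
|:-:|:-:|:-:|
| $\dfrac{\gamma+1}{\gamma-k+1}$ | $\dfrac{\gamma+1}{\gamma-k+\min\{1,\gamma/d\}}$ | $1+\dfrac d{s+1}$ |

**Why this matters for security.** As columns are added, the third exponent grows without bound while the first two tend to 1. No change of carrier or test statistic repairs this weakness of reading a projection.

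**Paper organization.** Section 2 reviews earlier work, and Section 3 describes SlabMark. Section 4 gives the threat model, the attack and the main theorems. Section 5 evaluates the exponents, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

The closest work concerns either (1) **watermark constructions** or (2) **removal and projection bounds**.

*Watermark constructions.* RaMark [1] controls spectral power through Wasserstein distance. TableMark [3] marks a secretly paired cluster histogram and analyzes specified perturbation, alteration and deletion attacks. Neither gives a converse over all schemes.

For Euclidean signals, the advantage of a secret key is classical [4, 5]. Doërr and Dugelay [6] showed that a low-dimensional watermark subspace can be estimated and removed. Natural watermarking [7] prevents such estimation by preserving the host's law. SlabMark borrows this idea, together with correlation detection [4]. In those works, a $k$-dimensional projection yields $k$ numbers. Projecting the rows of a table yields an entire marginal distribution.

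*Removal and projection bounds.* Zhao et al. [8] remove image watermarks with noise that makes marked and unmarked inputs indistinguishable. Our attack follows that principle, but its noise must keep a density nonnegative and mask every marginal cheaply. Wasserstein-efficient noise also appears in private synthetic data [9].

Sharp comparisons of sliced and ordinary Wasserstein distances [10–12] measure how little a perturbation can show in projections. We need to know how much damage it can do to a typical slab. We use two classical tools: projections gain $(d-k)/2$ derivatives on average [13], and dense point sets reproduce polynomials locally [14].

Overall, we know of no earlier determination of the cost of reading a watermark through a projection of the rows, or of the value of hiding that projection.

## 3 The SlabMark Method

The **design principle** is to change only quantities that already fluctuate in the host, and only by their natural amount.

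### 3.1 Data Model

Fix $d\ge2$, $1\le k\le d$ and $s>0$, and put $\gamma=s+(d+k)/2$. A *scale* is a number $r=2^{-j}$ with $j\ge0$. We write $B(a)$ for the centered ball of radius $a$, and $g_r(x)=r^{-n}g(x/r)$ for a kernel $g$ on $\mathbb R^n$.

A *projection* is a $k\times d$ matrix $\pi$ with orthonormal rows, and $\pi\mu$ is the image of a signed measure $\mu$. We identify measures with their densities. For radial $g$, the marginal $\bar g=\pi g$ does not depend on $\pi$. Let $\|\mu\|_W$ be the supremum of $\int g\,d\mu$ over 1-Lipschitz $g$, so that $\mathcal W_1(P,Q)=\|P-Q\|_W$.

The **host** is the unmarked distribution. It must be random, since otherwise an adversary could simply output it. We take its density to be $p_0+f$, where $p_0$ is standard Gaussian and

$$f=\sum_{\text{scales }r}r^{s+d/2}\,\psi_r*G_r.\tag1$$

Here the $G_r$ are independent white noises on $B(2)$, and $\psi\ne0$ is smooth, radial, of mean zero and supported in $B(1)$. This is a localized fractional Gaussian field of smoothness $s$. We condition on $\|f\|_\infty<\lambda:=\frac12\min_{B(3)}p_0$, which makes $p_0+f$ a density.

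Fix an integer $D>s+d$ and a smooth radial $\phi$ supported in $B(1)$ with $\hat\phi(\omega)=1+O(|\omega|^{2D+2})$. Applying Newton's theorem on radial potentials $D+1$ times gives smooth radial $\theta,\tilde\theta$, supported in $B(1)$, with

$$\phi_{1/2}-\phi=\Delta\theta,\qquad\theta=\Delta^D\tilde\theta.\tag2$$

### 3.2 Watermark Detection

Fix a scale $r$. A **slab** is a pair $T=(\pi,b)$ with $b\in\mathbb R^k$. Its test function is $\vartheta_T(x)=\bar\theta((\pi x-b)/r)$, and its **reading** of $\mu$ is

$$\mathcal R\mu(T)=\int\vartheta_T\,d\mu=r^k\,\pi(\theta_r*\mu)(b).\tag3$$

Put

$$w_T=1_{B(2)}\cdot(\psi_r*\vartheta_T),\qquad u_T=w_T/\|w_T\|_2,\qquad\sigma_T=r^{s+d/2}\|w_T\|_2.$$

The scale-$r$ term of (1) contributes $\sigma_T\langle G_r,u_T\rangle$ to $\mathcal Rf(T)$. Let $\tau=\frac12\inf_{|b|\le1}\sigma_T$.

To draw the **secret key**, split $[0,1/k]^k$ into $q$ equal cubes. Independently choose:

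- a Haar-random projection $\pi$;
- a point $b_i$, uniform in the concentric cube of half the side inside the $i$th cube;
- standard normal values $\xi_1,\dots,\xi_q$.

Set $T_i=(\pi,b_i)$. The public variant uses any fixed $\pi$. Write $[z]_\Lambda$ for $z$ clipped to $[-\Lambda,\Lambda]$.

**Algorithm 1 (detection).** Given a table with empirical measure $\hat Q$, accept if

$$S=\frac1q\sum_{i=1}^q\xi_i\,\big[\mathcal R(\hat Q-p_0)(T_i)\big]_\Lambda>\tau.\tag4$$

This test reads only the projected rows.

### 3.3 Watermark Embedding

**Algorithm 2 (embedding with distortion budget $\varepsilon$).**

1. Draw the white noises from their conditional law given $f$.
2. Replace $G_r$ by $G'_r=G_r+\sum_i(\xi_i-\langle G_r,u_{T_i}\rangle)u_{T_i}$. Let $f'$ be the resulting field (1).
3. Release $p_0+f'$ if $\|f'\|_\infty<\lambda$ and $\|f'-f\|_W\le\varepsilon$. Otherwise release $p_0+f$.

**Theorem 1 (Embedding and false alarms).** *Suppose $qr^k\to0$ and $qr^{\gamma+1}/\varepsilon\to0$. Then, in this limit:*

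1. *the embedder releases $p_0+f'$ with probability $1-o(1)$;*
2. *given $T_1,\dots,T_q$, the released density has exactly the law of an unmarked host;*
3. *each fixed table is accepted with probability at most $\exp(-q\tau^2/2\Lambda^2)$.*

Part 2 says that the release reveals nothing about a secret projection or the slabs.

## 4 Robustness of Projection Watermarks

### 4.1 Adversary's Goal and Threat Model

A **$k$-projection scheme** has a key, drawn independently of the host, that includes a projection $\pi$. Its embedder releases any distribution $P_{wm}$ within $\mathcal W_1$-distance $\varepsilon$ of the host. Its detector is any function of the key and the projected rows. The scheme is **public** if $\pi$ is deterministic, although the rest of its key remains secret. RaMark's detector has $k=2$, and $k=d$ imposes no restriction.

The adversary knows the scheme and $P_{wm}$ exactly, and has unlimited computation. It does not know the key or the host. It outputs a distribution $Q$ with $\mathcal W_1(Q,P_{wm})\le\zeta$. This covers every retraining procedure of accuracy $\zeta$.

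The detector receives $m=\lceil\zeta^{-a}\rceil$ independent rows from $Q$, for a fixed $a\ge(2s+d)/(s+1)$. For $d\ge3$, the smallest such $m$ is the usual sample size for learning an $s$-smooth density to accuracy $\zeta$ [15].

A family of schemes is **secure** if, as $\zeta\to0$:

- the acceptance probability tends to 0, uniformly over fixed tables;
- the acceptance probability after an attack tends to 1, uniformly over attacks.

### 4.2 A Universal Removal Attack

Call a function $g$ **typical** if it is supported in $B(3)$, has mean zero, satisfies $|g|\le p_0/2$, and obeys

$$\|\theta_r*g\|_\infty\le r^s\log\tfrac1{r\zeta},\qquad\|\pi(\theta_r*g)\|_\infty\le r^{\gamma-k}\log\tfrac1{r\zeta}\tag5$$

for all scales $r$ and all projections $\pi$. The attack has three steps.

1. **Refit.** Replace $P_{wm}$ by a nearby $p_0+g$ with $g$ typical. This removes anything that stands out in some projection.
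2. **Smooth.** Erase the scales below roughly $\zeta^{1/(s+1)}$.
3. **Add spikes.** At each remaining scale $r$, plant roughly $r^{-k}$ bumps of random height, using mass taken from their surroundings. Their images are dense in every projection at once.

### 4.3 Robustness Analysis

**Setup.** Two quantities govern the game at scale $r$:

$$\sigma(r)=r^\gamma,\qquad\nu(r)=\min\big\{\zeta r^{k-1},\ (\zeta r^k)^{d/(d+1)}\big\}.\tag6$$

The first is the natural size of a reading. The second bounds the average damage an attack does to a secret slab. The second entry of the minimum is the benefit of secrecy. Spikes disturb slabs of all orientations, but a heavy spike must fetch its mass from far away.

For $r=\zeta^x$ we have $\nu(r)=\zeta^{n(x)}$, where

$$n(x)=\max\Big\{1+(k-1)x,\ \tfrac d{d+1}(1+kx)\Big\}.$$

Let $I=\{0<x\le\frac1{s+1}:(\gamma-\frac k2)x\le n(x)\le\gamma x\}$, and define

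$$t_{\rm pub}=\frac{\gamma+1}{\gamma-k+1},\qquad t_{\rm sec}=\max_{x\in I}\big(2n(x)-(\gamma-1)x\big).\tag7$$

Informally, the owner needs $\nu^2/\sigma^2$ slabs and pays $r\sigma$ for each. That number must lie between 1 and $r^{-k}$, at a scale that the adversary cannot afford to erase.

**Theorem 2 (Survival).** *For every $t<t_{\rm sec}$, SlabMark with suitable $r,q,\Lambda$ is secure at distortion $\varepsilon=\zeta^t$. Its false alarm probability is at most $\exp(-\zeta^{-c})$ for some $c>0$ and all small $\zeta$. The same holds for the public variant when $t<t_{\rm pub}$.*

**Theorem 3 (Removal).** *For every $t>t_{\rm sec}$, one attack has the following property against all $k$-projection schemes of distortion $\zeta^t$. The joint law of the key and the projected rows is within $o(1)$, in total variation, of that obtained from a table independent of the key. Hence no such scheme is secure. For public schemes the same holds when $t>t_{\rm pub}$, with an attack that depends on $\pi$.*

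**Combining the theorems.** The numbers in (7) are therefore the exact distortion exponents.

**Corollary 4.** *We always have $t_{\rm sec}\ge t_{\rm pub}>1$. Moreover:*

1. *If $k=d$, both equal $1+\frac d{s+1}$. If $k<d$, then $t_{\rm sec}<1+\frac{k+1}{s+1}\le1+\frac d{s+1}$.*
2. *If $3k+2\le d+2s$, then $t_{\rm sec}=\frac{\gamma+1}{\gamma-k+\min\{1,\gamma/d\}}$. In this range, $t_{\rm sec}>t_{\rm pub}$ if and only if $2s<d-k$.*

**Remark 1 (RaMark).** In our host model, Theorem 3 applies to RaMark at any frequency and bin width. It also applies to any replacement for its sinusoid or periodogram. We do not claim that RaMark attains the bound.

**Remark 2 (Traceability).** The keys of other owners are independent of the attacked table. By a union bound, SlabMark identifies the owner among $\exp(\zeta^{-c}/2)$ candidates with no loss in the exponent.

**Remark 3 (Scope).** Theorem 3 uses the host model only through typicality, while Theorem 2 uses its Gaussian structure. Both are asymptotic in fixed dimension. They concern one release, with no queries to the detector.

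## 5 Parameter Analysis

We report no experiments. The table evaluates (7) at $s=2$ for the column counts that occur in [1].

| $d$ | Public, $k=2$ | Secret, $k=2$ | Unrestricted |
|:-:|:-:|:-:|:-:|
| 4 | 1.500 | 1.500 | 2.333 |
| 7 | 1.364 | 1.382 | 3.333 |
| 16 | 1.200 | 1.239 | 6.333 |
| 28 | 1.125 | 1.153 | 10.333 |

The restriction in Corollary 4(2) cannot simply be dropped. For $(d,k,s)=(4,2,1)$, the maximum in (7) occurs at $x=1/2$, where the mark is spread over polynomially many slabs. This gives $t_{\rm sec}=17/10>5/3=t_{\rm pub}$, although $2s=d-k$.

## 6 Conclusion

A secret key makes a distribution-level watermark polynomially cheaper to embed than to remove. Reading it through a low-dimensional projection forfeits much of this advantage. Hiding such a projection improves the exponent slightly for rough densities and not at all for smooth ones. Sharp logarithmic factors and non-Gaussian hosts remain open.

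## A Appendix: Theoretical Analysis and Proofs

### A.1 Preliminaries

Implicit constants may depend on all fixed parameters, but not on $r$ or $\zeta$. The symbol $\lessapprox$ also allows a power of $\log(1/\zeta)$. For smooth compactly supported $g$,

$$\|g_r*\mu\|_1\lesssim\|\mu\|_W/r,\qquad\text{and}\qquad\|g_r*v\|_W\lesssim r\|v\|_1\ \text{ if }\textstyle\int g=0.\tag8$$

We use three standard facts [16, Ch. 2].

- If a centered Gaussian process has covering numbers $\mathcal N(\delta)$ in its $L^2$ metric, its expected supremum is $\gtrsim\delta\sqrt{\log\mathcal N(\delta)}$ (Sudakov) and $\lesssim\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta$ (Dudley).
- An $L$-Lipschitz function of white noise is sub-Gaussian about its mean, with variance proxy $L^2$.
- A centered Gaussian measure on a separable Banach space gives positive mass to every centered ball.

By Dudley's bound, the $r$th term of (1) has expected sup norm $\lesssim r^s\sqrt{\log(2/r)}$, so the series converges uniformly. The event $\|f\|_\infty<\lambda$ has a fixed positive probability. An event of probability $o(1)$ without the conditioning thus has probability $o(1)$ with it. **We compute without the conditioning from now on.**

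For any scale $\rho$,

$$\psi_\rho*\vartheta_T(y)=(\bar\psi_{\rho/r}*\bar\theta)\big((\pi y-b)/r\big).\tag9$$

The profile $\bar\psi*\bar\theta$ is supported in $B(2)$. It is nonzero, because both Fourier transforms are nonzero and analytic. Hence, for $|b|\le1$ and $r\le1/4$,

$$\|w_T\|_2^2\asymp r^k,\quad\sigma_T\asymp\tau\asymp r^\gamma,\quad\|u_T\|_\infty\lesssim r^{-k/2},\quad\|u_T\|_1\lesssim r^{k/2}.\tag{10}$$

**Lemma 5.** *We have $\operatorname{Var}\mathcal Rf(T)\lesssim r^{2\gamma}$, and $f$ satisfies (5) with probability $1-o(1)$.*

*Proof.* Since $\bar\theta$ is a $D$th Laplacian, $\|\bar\psi_{\rho/r}*\bar\theta\|_2\lesssim\min\{1,(r/\rho)^{2D}\}$. By (9), the variance is

$$\lesssim\sum_\rho\rho^{2s+d}r^k\min\{1,(r/\rho)^{4D}\}\lesssim r^{2\gamma}.$$

The process $\mathcal Rf(\pi,b)$ vanishes for $|b|>4$ and is $O(1/r)$-Lipschitz in $L^2$. By Dudley's bound, its expected sup norm is $\lesssim r^\gamma\sqrt{\log(2/r)}$. By concentration and (3), the second condition in (5) fails at scale $r$ with probability at most $\exp(-c\log^2\frac1{r\zeta})$. These probabilities sum to $o(1)$. The case $k=d$ gives the first condition. ∎

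**Proof of Corollary 4.** The function $n(x)/x$ is strictly decreasing, and it equals $\gamma$ at

$$x_0=\big(\gamma-k+\min\{1,\gamma/d\}\big)^{-1}.$$

If $k=d$, then $x_0=1/(s+1)$. If $k<d$, then $\gamma-k\ge s+\frac12$ and $\gamma/d>\frac12$, so $x_0<1/(s+1)$. Thus $I=[x_0,x_1]$ is a nonempty interval, and it is a single point when $k=d$.

The objective in (7) equals $(\gamma+1)x_0\ge t_{\rm pub}$ at $x_0$. On $I$ it is at most $x+n(x)<1+(k+1)x$. Finally, the slopes of $n$ are below $k$, so the objective decreases when $\gamma\ge2k+1$. This is the condition in part 2, and $\gamma<d$ means $2s<d-k$. ∎

### A.2 Proof of Theorem 1

The $b_i$ are $\gtrsim q^{-1/k}\gg r$ apart, so the $u_{T_i}$ have disjoint supports and are orthonormal. Given the slabs, step 2 resamples $q$ standard normal coordinates of $G_r$. Hence $(f,f')$ is exchangeable.

The event $\{\|f\|_\infty<\lambda,\ \|f'\|_\infty<\lambda,\ \|f-f'\|_W\le\varepsilon\}$ is symmetric, so $f$ and $f'$ have the same law on it. Off this event the release uses $f$. This proves part 2.

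By (8) and (10),

$$\mathbb E\|f'-f\|_W\lesssim qr^{\gamma+1},\qquad\mathbb E\|f'-f\|_\infty\lesssim r^s\sqrt{\log(1/r)}.$$

Part 1 follows, because $\Pr(\lambda-\delta\le\|f\|_\infty<\lambda)\to0$ as $\delta\to0$.

For a fixed table and given slabs, $S$ is centered Gaussian with variance at most $\Lambda^2/q$. This proves part 3. ∎

### A.3 What an Attack Can Do to a Slab

In this subsection $T=(\pi,b)$, where $\pi$ is Haar-random and $b\in B(1)$ is independent with bounded density.

**Lemma 6.** *For every finite signed measure $\mu$,*

$$\mathbb E_T|\mathcal R\mu|^2\lesssim r^{d+k}\big(\|\theta_r*\mu\|_2^2+\|\tilde\theta_r*\mu\|_2^2\big).$$

*Proof.* Apply Plancherel in $b$, and average over $\pi$ in polar coordinates. This gives

$$\mathbb E_T|\mathcal R\mu|^2\lesssim r^{d+k}\int_{\mathbb R^d}|\hat\theta(r\omega)|^2|r\omega|^{k-d}|\hat\mu(\omega)|^2\,d\omega.$$

By (2), $|\hat\theta(\omega)|^2|\omega|^{k-d}\le|\hat\theta(\omega)|^2+|\hat{\tilde\theta}(\omega)|^2$. ∎

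**Lemma 7.** *Let $e=Q-P$, where $P$ has density at most 1 and $\mathcal W_1(P,Q)\le\zeta$. Then $\mathbb E_b|\mathcal Re|\lesssim\zeta r^{k-1}$ for each fixed $\pi$, and $\mathbb E_T|\mathcal Re|\lesssim\nu(r)$.*

*Proof.* The first bound follows from (3) and (8). Put $\ell=(\zeta r^k)^{1/(d+1)}$, so that $\nu(r)=\min\{\ell^{d+1}/r,\ell^d\}$. It remains to prove the bound $\ell^d$ when $\ell>r$.

Split an optimal coupling by the length of the move. Let $e_r$ be the part of $e$ due to moves of length at most $r$. For $\rho=2r,4r,\dots$ below $2\ell$, let $e_\rho$ be the part due to lengths in $(\rho/2,\rho]$.

The remaining moves are longer than $\ell$. They carry mass at most $\zeta/\ell$, so they contribute $\lesssim r^k\zeta/\ell=\ell^d$.

For the other parts, $\|\theta_r*e_\rho\|_1\lesssim\zeta/\rho$. This follows from (8) when $\rho=r$, and from Markov's inequality otherwise. Mass of $e_\rho$ that ends in a ball of radius $r$ starts in the concentric ball of radius $2\rho$. Since $P$ has bounded density, $\|\theta_r*e_\rho\|_\infty\lesssim(\rho/r)^d$.

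Both bounds also hold for $\tilde\theta$. Lemma 6 now gives $\mathbb E_T|\mathcal Re_\rho|\lesssim(\zeta r^k\rho^{d-1})^{1/2}$. As $d\ge2$, the sum over $\rho$ is $\lesssim(\zeta r^k\ell^{d-1})^{1/2}=\ell^d$. ∎

The damage $\nu(r)$ may exceed the signal $\sigma(r)$. The next lemma shows that the adversary cannot aim this damage at the signal in most projections, even when it knows the white noise.

**Lemma 8.** *Let $G$ be a white noise on $B(2)$, let $X(T)=\langle G,u_T\rangle$, and let $\zeta\le r\le1/4$. Then*

$$\mathbb E_G\sup_e\mathbb E_\pi\big|\mathbb E_b\,X\,[\mathcal Re]_\Lambda\big|\lessapprox\Lambda r^{k/2}+\zeta r^{(d+k)/2-1},$$

*where $e$ ranges over differences of probability measures with $\|e\|_W\le\zeta$.*

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(T)$, and define the seminorm $J(v)=\mathbb E_\pi|\mathbb E_bXv|$.

*(I) A fixed $v$.* By (9), (10) and Young's inequality, $\|\mathbb E_b\,v\,u_T\|_2\lesssim r^{k/2}(\mathbb E_bv^2)^{1/2}$ for each $\pi$. Hence $\mathbb E_GJ(v)\lesssim r^{k/2}\|v\|$.

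For $z\in L^2(B(2))$ we have $\langle z,w_T\rangle=\mathcal R(\psi_r*z)(T)$. Lemma 6 and (10) give $\mathbb E_T\langle z,u_T\rangle^2\lesssim r^d\|z\|_2^2$. So $J(v)$ is $O(r^{d/2}\|v\|)$-Lipschitz in $G$.

*(II) Entropy.* Integrating along the moves of a coupling shows that $\mathcal Re$ lies in $\zeta$ times the closed convex hull of

$$\mathcal D=\{T\mapsto y\cdot\nabla\vartheta_T(x):x\in\mathbb R^d,\ |y|\le1\}.$$

These functions have norm $\lesssim r^{k/2-1}$ and are $O(r^{-2})$-Lipschitz in $(x,y)$. They vanish unless $|\pi x|\le2$, which has probability $O(1/|x|)$. So $\mathcal D$ has $\delta$-covering numbers polynomial in $1/(r\delta)$.

By Dudley's bound, the Gaussian width of $\mathcal D$ is $\lessapprox r^{k/2-1}$, and its convex hull has the same width. Put $M=\zeta r^{k/2-1}$. By Sudakov's bound, the class $\{\mathcal Re\}$ has $\log\mathcal N(\delta)\lessapprox M^2/\delta^2$. Clipping is a contraction, so the clipped class obeys the same bound.

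*(III) Chaining.* Take nets of the clipped class at radii $\delta_j=2^{-j}\Lambda$. Start from $\{0\}$, and stop when $2^{-j}\le r^{k/2}$. Links at level $j$ have norm at most $3\delta_j$. By (I), (II) and concentration, the expected maximum of $J$ over these links is

$$\lessapprox r^{k/2}\delta_j+r^{d/2}\delta_j\cdot M/\delta_j.$$

There are $O(\log(1/\zeta))$ levels. The final remainder has $J\le\|X\|\Lambda r^{k/2}$, and $\mathbb E_G\|X\|\le1$. Summing proves the lemma. ∎

### A.4 Proof of Theorem 2

**Stage 1: Parameters.** Let $x^*$ attain the maximum in (7), and take $x$ slightly below $x^*$. Then $x<1/(s+1)$ and $n(x)>(\gamma-k/2)x$. Choose a scale $r\asymp\zeta^x$, write $\sigma=\sigma(r)$, and set

$$\Lambda=\zeta^{-\eta}\max\{\sigma,\nu(r)\},\qquad q\asymp\zeta^{-\eta}\Lambda^2/\sigma^2,$$

with $q$ a $k$th power. The exponent of $qr\sigma$ is $\min\{(\gamma+1)x,\,2n(x)-(\gamma-1)x\}-3\eta$, and this minimum equals $t_{\rm sec}$ at $x^*$. Taking $x$ close to $x^*$, and then $\eta>0$ small, gives

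$$qr^k\le\zeta^\eta,\qquad\zeta/r^{s+1}\le\zeta^\eta,\qquad qr\sigma\le\zeta^{t+\eta}.\tag{11}$$

Theorem 1 applies. It gives the false alarm bound, since $q\tau^2/\Lambda^2\asymp\zeta^{-\eta}$.

**Stage 2: Splitting the score.** If $\|f'\|_\infty<\lambda$, run the attack on $p_0+f'$, and put $e=Q-p_0-f'$ and $e'=\hat Q-Q$. Otherwise put $e=e'=0$. By Theorem 1(1), it suffices to analyze (4) with $f'+e+e'$ in place of $\hat Q-p_0$.

Let $G'$ be the family of white noises after step 2. Its conditional law does not depend on the slabs, and the attack sees only $f'$. Hence $(G',e,e')$ is independent of $(T_1,\dots,T_q)$. Also $\xi_i=X(T_i)$, where $X(T)=\langle G'_r,u_T\rangle$.

Let $T=T_i$ for a uniformly random $i$, so that $b$ has bounded density. Write $F=\mathcal Rf'$ and $H=\mathcal Re$. Then

$$S=\frac1q\sum_i\xi_iF(T_i)+\frac1q\sum_iX(T_i)[H(T_i)]_\Lambda+\mathrm{Err},\tag{12}$$

$$\mathbb E|\mathrm{Err}|\le\mathbb E|X\,\mathcal Re'|+2\,\mathbb E\big[|XF|\,1\{|F|+|H|>\Lambda\}\big].$$

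Since $\mathbb E_b\vartheta_T(x)^2\lesssim r^k$ for every $x$, the sampling error satisfies

$$\mathbb E|\mathcal Re'|^2\lesssim r^k/m\le\sigma^2(\zeta/r^{s+1})^{(2s+d)/(s+1)}=o(\sigma^2).$$

Lemmas 5 and 7 give $\Pr(|F|+|H|>\Lambda)\lesssim\zeta^\eta$. Given $T$, both $X$ and $F$ are Gaussian, so $\mathbb EX^2F^2\lesssim\sigma^2$. By Cauchy–Schwarz, $\mathbb E|\mathrm{Err}|=o(\sigma)$.

**Stage 3: The two sums.** We have $F(T_i)=\sigma_{T_i}\xi_i+V_i$, where $V_i$ comes from the other scales. The $V_i$ are jointly independent of $(\xi_1,\dots,\xi_q)$, and $\mathbb EV_i^2\lesssim\sigma^2$. As $q\to\infty$, the first sum in (12) is at least $2\tau-o(\sigma)$ with probability $1-o(1)$.

Given $(G',e,\pi)$, the terms of the second sum are independent. Its conditional mean is $\mathbb E_bX[H]_\Lambda$, and its expected conditional variance is at most $\Lambda^2/q=o(\sigma^2)$. By Lemma 8 and (11), the expected absolute value of that mean is

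$$\lessapprox\Lambda r^{k/2}+\sigma\zeta/r^{s+1}\lesssim\zeta^\eta\sigma.$$

Since $\tau\asymp\sigma$, we get $S>\tau$ with probability $1-o(1)$, uniformly over attacks.

**Stage 4: Public projection.** Take $x$ slightly below $1/(\gamma-k+1)$, with $\Lambda=\zeta^{-\eta}\sigma$ and $q$ as before. For small $\eta$, (11) holds and $\zeta r^{k-1}\le\zeta^{2\eta}\sigma$. The first bound of Lemma 7 gives $\mathbb E|H|\lesssim\zeta^{2\eta}\sigma$. The second sum in (12) then has expected absolute value at most $(\Lambda\,\mathbb E|H|)^{1/2}=o(\sigma)$. The other estimates do not use the randomness of $\pi$. ∎

### A.5 Proof of Theorem 3

The following proposition does not involve the host model. It also holds for $d=k=1$.

**Proposition 9.** *Let $t>t_{\rm sec}$, let $\varepsilon=\zeta^t$, and let $\zeta$ be small. Each typical $g$ can be assigned a random distribution $Q[g]$ such that:*

1. *$\mathcal W_1(Q[g],p_0+g)\le\zeta/2$ always;*
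2. *uniformly over projections and over typical $g,g'$ with $\|g-g'\|_W\le3\varepsilon$, the laws of $m$ projected rows from $Q[g]$ and from $Q[g']$ are within $o(1)$ in total variation.*

*Proof.* **Stage 1: Budget.** Put

$$a_r=\min\big\{\varepsilon/r,\ (\varepsilon r^{\gamma-1})^{1/2},\ r^{\gamma-k/2}\big\}.$$

At $r=\zeta^x$, the three entries have exponents $t-x$, $(t+(\gamma-1)x)/2$ and $(\gamma-k/2)x$. Recall that $I=[x_0,x_1]$.

- On $[0,x_0]$ the first exceeds $n(x)$, because $x+n(x)\le(\gamma+1)x_0<t$.
- On $I$ the second exceeds $n(x)$, by (7).
- On $(x_1,\frac1{s+1}]$ the third exceeds $n(x)$, by the definition of $I$.

By compactness, their maximum is at least $n(x)+c$, for some $c>0$, on a slightly longer interval.

Fix a small $\eta>0$, and let $h$ be the largest scale below $\zeta^{(1+\eta)/(s+1)}$. Then $h\ge\zeta$, and $a_r\le\zeta^c\nu(r)$ for all scales $r\in[h,1]$. For these scales set

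$$N_r=\lceil(r\zeta^{2\eta})^{-k}\rceil,\qquad A_r=\zeta^{-\eta}a_r,\qquad\ell_r=\zeta^{-\eta}A_r^{1/d}.$$

By (6), $r^{1-k}\nu(r)\le\zeta$ and $r^{-k}\nu(r)^{1+1/d}\le\zeta$. For $\eta$ small compared with $c$, it follows that

$$N_rA_r(r+\ell_r)\le\zeta^{1+c/2},\qquad N_rA_r\le\zeta^{c/2},\qquad\ell_r\le1.\tag{13}$$

Fix sets $Y_r\subset B(6)$ of $N_r$ points with two properties:

- every ball of radius $\ell_r$ contains $\lesssim N_r\ell_r^d+\log(1/\zeta)$ points of $Y_r$;
- for every $\pi$, the set $\pi Y_r$ is $r\zeta^\eta$-dense in $B(5)\subset\mathbb R^k$.

Independent uniform points have both properties with probability $1-o(1)$. Indeed, a fixed projection misses a fixed ball of radius $r\zeta^\eta/3$, centered in $B(5)$, with probability $\exp(-\Omega(\zeta^{-k\eta}))$. Chernoff's bound controls the counts. A union bound over polynomial-size nets of centers and projections gives both claims.

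**Stage 2: Construction.** Put $\Phi=\phi*\phi$ and $\kappa=\Delta(\phi_{1/2}+\phi)$. By (2),

$$\Phi_{r/2}-\Phi_r=\kappa_r*\theta_r.\tag{14}$$

Let $U_r$ be the uniform density on $B(\ell_r)$. Draw independent $Z'_y$ and $Z_{r,y}$ with density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. Define

$$\begin{aligned}Q[g]={}&p_0+\Phi_{h/2}*g+A_1\sum_{y\in Y_1}Z'_y\big(\phi(\cdot-y)-\phi\big)\\&+\sum_{h\le r\le1}A_r\sum_{y\in Y_r}\big(Z_{r,y}\kappa_r+|\kappa_r|-\|\kappa\|_1U_r\big)(\cdot-y).\end{aligned}\tag{15}$$

This has total mass 1. By (14), $g-\Phi_{h/2}*g=\sum_{r<h}\kappa_r*\theta_r*g$. By (5) and (8), this difference has sup norm $\lessapprox h^s$ and $W$-norm $\lessapprox h^{s+1}\le\zeta^{1+\eta}$.

To check positivity, note that $p_0+g\ge p_0/2$ and $Z_{r,y}\kappa_r+|\kappa_r|\ge0$. The remaining terms are supported in $B(7)$. By the first property of $Y_r$ and (13), they are uniformly

$$\lessapprox h^s+\sum_r\big(N_rA_r+A_r\ell_r^{-d}\big)=o(1).$$

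So $Q[g]$ is a density. The two sums in (15) have $W$-norm $\lesssim\sum_rN_rA_r(r+\ell_r)=o(\zeta)$. This proves part 1.

**Stage 3: Moving the mark onto the spikes.** Fix $\pi$, and put $\mu=g-g'$. By (14),

$$\pi(\Phi_{h/2}*\mu)=\bar\phi*v'+\sum_{h\le r\le1}\bar\kappa_r*v_r,\qquad v'=\pi(\phi*\mu),\quad v_r=\pi(\theta_r*\mu).$$

The functions $v'$ and $v_r$ are supported in $B(4)$. By (5) and (8),

$$\|v_r\|_\infty\lessapprox r^{\gamma-k},\qquad\|v_r\|_1\lessapprox\min\{\varepsilon/r,\ r^{\gamma-k}\},\qquad\|v'\|_1\lesssim\varepsilon.$$

Fix an integer $L>a/\eta$, and write $\delta=r\zeta^\eta$. For $z\in B(4)$, replace each node of the grid $z+C\delta\{1,\dots,L\}^k$ by a point of $\pi Y_r$ within distance $\delta$. For a large constant $C$, the rescaled tensor-product interpolation matrix is a small perturbation of a fixed invertible matrix.

We thus obtain weights $\beta_y(z)$ with $\sum_y|\beta_y(z)|\lesssim1$. They vanish unless $|\pi y-z|\lesssim\delta$, and $\sum_y\beta_y(z)P(\pi y)=P(z)$ for all polynomials $P$ of degree below $L$. Taylor's theorem gives

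$$\Big\|\bar\kappa_r(\cdot-z)-\sum_y\beta_y(z)\bar\kappa_r(\cdot-\pi y)\Big\|_1\lesssim\zeta^{\eta L},$$

and likewise for $\bar\phi$ at $r=1$.

Put $c_{r,y}=\int\beta_yv_r$. Then $\|c_r\|_1\lesssim\|v_r\|_1$ and $\|c_r\|_\infty\lessapprox r^\gamma$, so

$$\|c_r\|_2\le\min\big\{\|c_r\|_1,\ (\|c_r\|_1\|c_r\|_\infty)^{1/2}\big\}\lessapprox a_r.$$

At $r=1$, also put $c'_y=\int\beta_yv'$. Then $\|c'\|_2\lesssim\varepsilon=a_1$, and $\sum_yc'_y=\int v'=0$.

Consequently, up to an $L^1$ error $\lessapprox\zeta^{\eta L}$, the density $\pi Q[g]$ equals the projection of formula (15) for $g'$ with the shifted coefficients $Z'_y+c'_y/A_1$ and $Z_{r,y}+c_{r,y}/A_r$. This error is $o(1/m)$.

**Stage 4: Hiding the shift.** The square root of the coefficient density is Lipschitz and compactly supported. A shift by $z$ therefore has squared Hellinger distance $\lesssim z^2$. Squared Hellinger distance is subadditive over products, so the total is $\lessapprox\zeta^{2\eta}$.

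The shifted coefficients can thus be coupled to a copy of the unshifted ones so that they agree with probability $1-o(1)$. On that event, the two projected densities are within $o(1/m)$ in $L^1$. This proves part 2. ∎

**The attack.** Fix a countable $W$-dense set of typical functions. Given $P_{wm}$, choose the first $g$ in it with $\mathcal W_1(p_0+g,P_{wm})\le2\varepsilon$, and output $Q[g]$. If there is none, output $P_{wm}$. Since $t>1$, this respects the budget $\zeta$.

By Lemma 5, the host field $f$ is typical with probability $1-o(1)$. In that case $g$ exists and $\|g-f\|_W\le3\varepsilon$. Condition on the host, the key and the embedder's randomness. By Proposition 9, the projected rows are within $o(1)$ in total variation of those of a table drawn from $Q[f]$. That table is independent of the key, which proves the secret case.

**Public projection.** Let $\pi$ be fixed. If $f$ is typical for $(d,k,s)$, then $\pi f$ is typical for $(k,k,\gamma-k)$, with the kernels $\bar\phi$ and $\bar\theta$. For these parameters, the secret exponent in (7) equals $(\gamma+1)/(\gamma-k+1)=t_{\rm pub}$.

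Run the attack in $\mathbb R^k$ on $\pi P_{wm}$, obtaining $Q_k$. For $x\sim P_{wm}$, couple $\pi x$ optimally with $z\sim Q_k$, and output the law of $x+\pi^\top(z-\pi x)$. This costs at most $\zeta$ and has marginal $Q_k$.

For comparison, draw rows $z$ from $Q[\pi f]$ and form the table with rows $\pi^\top z$. It is independent of the key, because $\pi$ is deterministic. Proposition 9 again shows that the two projected tables are within $o(1)$ in total variation. ∎
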